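# On Characterizing When Sparse Markov Decision Processes Admit Small and Accurate Set-Chain Aggregations

Claude

*Autonomous unpublished manuscript*

**Abstract—** Grouping the states of a Markov decision process (MDP) yields a controlled Markov set-chain, or interval MDP, whose value intervals bracket the discounted values of the original policies. We determine when a bounded number of groups can make these intervals narrow on average over the initial state, for a given finite set of policies and every reward function. For finite MDPs whose nonzero transition probabilities are bounded below, this is possible exactly when the transition graph can be pruned so that each state reaches boundedly many states. One transition of each state-action pair may be deleted freely, and further deletions must be confined to pairs of small total occupancy. Consequently, Markov chains with two successors per state can be aggregated to a size independent of their number $n$ of states, whereas some chains with three successors need $\Omega(n/\log n)$ groups. On continuous spaces, accurate finite aggregations exist for linear systems with an invertible system matrix, finitely many inputs, and finitely valued additive noise. They fail to exist, for a smooth reward, for an explicit linear system on the two-torus that switches randomly among three matrices.

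## I. Introduction

A standard way to reduce a large MDP is to partition its states into blocks and record the smallest and largest probability of moving from one block to another. The result is a controlled Markov set-chain [2], also called a bounded-parameter or interval MDP [3]. It assigns to each policy an interval that contains the true value.

Chang and Chong [1] develop multi-policy improvement for set-chains and propose applying it to such an aggregated model, in order to improve the performance bounds of several heuristic policies at once. This is useful only if some small partition gives narrow intervals for all of those policies. Whether such a partition exists is not addressed there.

In this paper, we answer the question for finite MDPs whose nonzero transition probabilities are bounded below. Accuracy is measured by the mean width of the intervals, and a small partition is required for every reward function. We show that the number of blocks needed is bounded above and below in terms of one combinatorial parameter of the transition graph (Theorem 1). The criterion separates Markov chains with two successors per state from those with three. It also shows that two policies can each be easy to aggregate while the pair is not.

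For continuous-state systems with finitely valued noise, we prove that accurate finite partitions exist when the transition maps generate an amenable group (Theorem 2). We also give a linear system on the torus for which none exists (Theorem 3).

Earlier positive results assume regularity of the transition probabilities. Dean *et al.* [4] use partitions on whose blocks these probabilities are nearly constant. Jaeger *et al.* [6] prove bounded-horizon convergence under refinement for a class of Euclidean MDPs, and Meng and Liu [7] prove an approximate completeness theorem for Gaussian noise. On the negative side, Tagorti *et al.* [5] show that refinement can worsen the bounds. The closest work is that of Gracia and Lahijanian [8]. They prove that interval abstractions over *uniform* partitions can fail to converge for a reach-avoid objective, and give informal evidence for other partitions. Our lower bounds, for discounted rewards, hold for all partitions. Our graph parameter is a variant of hyperfiniteness [10] and of its directed analogue, the hypershallow property of Csóka and Grabowski [11]. It differs from these by its weights and by the free deletion.

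Section II defines the aggregated model and the graph parameter. Section III proves the three theorems, Section IV applies them, and Section V concludes.

## II. Aggregated Controlled Markov Set-Chains

Let $M_o=(X,A,P,R)$ be an MDP with a finite action set $A$, rewards in $[0,1]$, discount factor $\gamma\in(0,1)$, and initial distribution $\nu$. The state set $X$ is finite unless stated otherwise. Fix a set $\Delta$ of $m$ stationary policies. For $\pi\in\Delta$, the normalized value and the occupancy distribution are

$$
v^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tP_\pi^tR_\pi,\qquad
\mu_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P_\pi^t .
$$

A Markov chain is the case $|A|=m=1$.

A partition $B$ of $X$ is *admissible* if every $\pi\in\Delta$ is constant on each block. Write $B(x)$ for the block of $x$. As in [1, Section IV], set

$$
\underline p(b'|b,a)=\min_{x\in b}P(b'|x,a),\qquad \overline p(b'|b,a)=\max_{x\in b}P(b'|x,a),
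$$

and define $\underline R(b,a)$ and $\overline R(b,a)$ in the same way. Let $p(b,a)$ be the set of probability vectors between $\underline p(\cdot|b,a)$ and $\overline p(\cdot|b,a)$. The upper and lower values of $\pi$ are the unique solutions of

$$
\begin{aligned}
\overline v^\pi(b)&=(1-\gamma)\overline R(b,a)+\gamma\max_{p\in p(b,a)}p\cdot\overline v^\pi,\\
\underline v^\pi(b)&=(1-\gamma)\underline R(b,a)+\gamma\min_{p\in p(b,a)}p\cdot\underline v^\pi,
\end{aligned}
\qquad a=\pi(b). \tag{1}
$$

We also regard them as functions on $X$. The distribution of the next block from $x$ belongs to $p(B(x),a)$, so $0\le\underline v^\pi\le v^\pi\le\overline v^\pi\le1$.

Put $w^\pi=\overline v^\pi-\underline v^\pi$. Subtracting the equations in (1) gives, for $b=B(x)$ and $a=\pi(x)$,

$$
w^\pi(x)\ge(1-\gamma)\big(\overline R(b,a)-\underline R(b,a)\big), \tag{2}
$$

$$
w^\pi(x)\ge\gamma P_\pi w^\pi(x), \tag{3}
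$$

$$
w^\pi(x)\ge\gamma\,(p-p')\cdot\overline v^\pi\quad\text{for all }p,p'\in p(b,a). \tag{4}
$$

The *width* of $B$ is $\max_{\pi\in\Delta}\int w^\pi d\nu$. Define $N(\epsilon)$ as the least $N$ such that, for every reward function, some admissible partition with at most $N$ blocks has width at most $\epsilon$. The partition may depend on the reward.

We now define the graph parameter. A *transition* is a triple $(x,a,y)$ with $P(y|x,a)>0$ and $a=\pi(x)$ for some $\pi\in\Delta$. A *pruning* deletes some transitions and keeps the others. It *damages* the pair $(x,a)$ if it deletes two or more of that pair's transitions. Its *cost* is

$$
\max_{\pi\in\Delta}\mu_\pi\{x:(x,\pi(x))\text{ is damaged}\}.
$$

Its *reach* is the largest number of states that can be reached from a single state along kept transitions, counting that state. Define $k(\delta)$ as the least reach of a pruning of cost at most $\delta$.

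## III. Existence of Accurate Aggregations

The first theorem bounds each of $N(\cdot)$ and $k(\cdot)$ in terms of the other, with no dependence on $|X|$.

**Theorem 1:** Let $X$ be finite and $\epsilon,\delta\in(0,1)$.

(i) If every state-action pair has at most $d$ successors, then

$$
\ln N(\epsilon)\le Ck\ln(2k/\epsilon),\qquad k=k\big((1-\gamma)\epsilon/4\big),
$$

where $C$ depends only on $\gamma,d,m,|A|$.

(ii) If every nonzero transition probability is at least $\theta>0$, then

$$
k(\delta)\le CN\ln(2N/\delta),\qquad N=N(c\delta^4),
$$

where $c,C>0$ depend only on $\gamma,\theta,m$.

In particular, over a family of MDPs with common $\gamma,\theta,m,|A|$, the quantity $N(\epsilon)$ is bounded for every $\epsilon$ if and only if $k(\delta)$ is bounded for every $\delta$.

Part (ii) needs two lemmas. Call a block $b'$ *sure* for $(b,a)$ if $\underline p(b'|b,a)>0$. Every state of $b$ then has a successor in $b'$ under $a$. The first lemma explains why exactly one deletion is free.

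**Lemma 1:** Suppose that every nonzero transition probability is at least $\theta$. Let $y_1,y_2$ be successors of $(x,\pi(x))$ whose blocks are not sure for $(B(x),\pi(x))$. Then

$$
\gamma\theta^2\,|v^\pi(y_1)-v^\pi(y_2)|\le w^\pi(x)+w^\pi(y_1)+w^\pi(y_2).
$$

*Proof:* Let $b_j=B(y_j)$. For $z\in B(x)$, let $p_z$ be the distribution of the next block from $z$ under $\pi$. Since $b_1$ is not sure, some $x'\in B(x)$ has $p_{x'}(b_1)=0$. The positive part of $p_{x'}-p_x$ therefore has mass at least $\theta$, carried by at most $1/\theta$ blocks. Hence some block $b_0$ satisfies $p_{x'}(b_0)\ge p_x(b_0)+\theta^2$.

For $j=1,2$, obtain $p^j$ from $p_x$ by moving mass $\theta^2$ from $b_j$ to $b_0$. We have $p_x(b_j)\ge\theta$, and the lower bound on $b_j$ is zero. Thus both $p^1$ and $p^2$ lie in $p(B(x),\pi(x))$. By (4),

$$
w^\pi(x)\ge\gamma\theta^2|\overline v^\pi(y_1)-\overline v^\pi(y_2)|.
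$$

The claim follows from $0\le\overline v^\pi-v^\pi\le w^\pi$. ■

The second lemma says that a small table cannot predict many random rewards. Suppose that each pair has at most $d$ successors, and put $D=(d+1)^{md}$ and $\eta_0=1/(4D)$. Let $\rho(x)$, $x\in X$, be independent and uniform on $[0,1]$.

A *table of size $N$* assigns to each index $j\in\{1,\dots,N\}$:

- one interval $I_j$ among $[i\eta_0,(i+2)\eta_0]$, $0\le i<4D$;
- for each $\pi\in\Delta$, a list $L(j,\pi)$ of at most $d$ indices.

Call $x$ *$(N,k)$-predictable* if there exist a table of size $N$, a tree of $k$ distinct states rooted at $x$, and an index $j(y)$ for each vertex $y$, with the following property. Every edge of the tree is a transition $(y,\pi(y),z)$ for some $\pi\in\Delta$ such that $j(z)\in L(j(y),\pi)$ and $\rho(z)\in I_{j(z)}$.

**Lemma 2:** For every $x$,

$$
\Pr\{x\text{ is }(N,k)\text{-predictable}\}\le 2DN\big(4D(N+1)^{md}\big)^N2^{-k}.
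$$

*Proof:* There are at most $(4D(N+1)^{md})^N$ tables. Fix one. To encode an indexed tree, give the index of the root and then visit the vertices in breadth-first order. At each vertex, for each policy and each of its successors, record either that this is not a tree edge or the position of the child's index in the relevant list. There are at most $ND^k$ codes.

A code confines $k-1$ independent rewards to specified intervals of length $2\eta_0$. This event has probability at most $(2D)^{-(k-1)}$. A union bound completes the proof. ■

*Proof of Theorem 1(i):* Fix a reward function and a pruning of reach $k$ and cost at most $\delta=(1-\gamma)\epsilon/4$. Put $\eta=(1-\gamma)\epsilon/(20d)$. All rounding below is downward to a multiple of $\eta$.

Let $Z_\pi$ be the set of states $x$ for which $(x,\pi(x))$ is damaged. Let $\tau$ be its hitting time under $\pi$, and put $h^\pi(x)=E_x[\gamma^\tau]$. Then $h^\pi=1$ on $Z_\pi$ and $h^\pi=\gamma P_\pi h^\pi$ elsewhere. Moreover,

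$$
\int h^\pi d\nu\le\frac{\mu_\pi(Z_\pi)}{1-\gamma}\le\frac\epsilon4. \tag{5}
$$

Number the transitions of each pair. The *signature* of $x$ lists, for every $\pi\in\Delta$, the action $\pi(x)$ and the rounded values of $v^\pi(x)$ and $h^\pi(x)$. The *label* of $x$ consists of its signature and, for each action used at $x$:

- the rounded reward;
- for each transition, its rounded probability, the signature of its endpoint, and whether it is kept.

The *type* of $x$ is the isomorphism class of the rooted, labeled graph reachable from $x$ along kept transitions. Each edge is marked by its action and number.

Partition $X$ by type. This partition is admissible. There are at most $(2/\epsilon)^{C'}$ labels, with $C'$ depending only on $\gamma,d,m,|A|$. Hence there are at most $k\big((2/\epsilon)^{C'}(k+1)^{md}\big)^k$ types, which gives the stated size.

It remains to bound the width. Fix $\pi$ and omit it from the notation. Let $u(x)$ be the infimum of $v+h$ over all states with the signature of $x$. Then $0\le u\le2$ and $v+h-2\eta\le u\le v+h$. Put $e=\max(\overline v-u)$.

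If $x\in Z_\pi$, then $\overline v(x)\le1\le u(x)+2\eta$.

Now let $x\notin Z_\pi$, $b=B(x)$, and $a=\pi(x)$. The type of a state determines the type of the endpoint of each kept transition. Thus the $i$th transitions of all states of $b$ end in a common block, except for at most one number $i$. The endpoints for that number share a signature $s_0$. Corresponding probabilities differ by at most $\eta$.

Consequently, for any $p\in p(b,a)$,

$$
\sum_{b'}|p(b')-P(b'|x,a)|\le d\eta,
$$

where the sum is over blocks with signature other than $s_0$, or over all blocks if nothing is deleted. The two induced distributions on signatures are therefore within $d\eta$ in total variation. Since $u$ depends only on the signature, $p\cdot u\le Pu(x)+2d\eta$. By (1),

$$
\begin{aligned}
\overline v(x)&\le(1-\gamma)(R(x,a)+\eta)+\gamma\big(Pu(x)+2d\eta+e\big)\\
&\le v(x)+h(x)+(2d+1)\eta+\gamma e\\
&\le u(x)+5d\eta+\gamma e .
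\end{aligned}
$$

The two cases give $e\le5d\eta/(1-\gamma)=\epsilon/4$, so $\overline v\le v+h+\epsilon/4$. The same argument on the same partition, with $1-R$ and $1-v$ in place of $R$ and $v$, gives $\underline v\ge v-h-\epsilon/4$. By (5), the width is at most $\epsilon$. ■

*Proof of Theorem 1(ii):* Take $d=\lfloor1/\theta\rfloor$ and set

$$
s=\frac{(1-\gamma)^2\delta}{6md^2},\qquad
\kappa=\min\{(1-\gamma)\eta_0,\ \gamma\theta^2s\}.
$$

Choose $c$ so small that $\epsilon=c\delta^4$ satisfies $4\sqrt\epsilon\le\gamma\theta\kappa\delta/3$. This is possible because $\kappa$ is at least a constant multiple of $\delta$. Let $N=N(\epsilon)$. By Lemma 2, there is an integer $k$ with $2\le k\le CN\ln(2N/\delta)$ such that each state is $(N,k)$-predictable with probability at most $\delta/(6m)$.

We first choose the reward. Let $R(x,a)=\rho(x)$, and write $v^\pi(y)=\sum_zg(y,z)\rho(z)$. For $y'\ne y$, a path from $y'$ needs at least one step to reach $y$, so $g(y',y)\le\gamma g(y,y)$. Also $g(y,y)\ge1-\gamma$. The coefficient of $\rho(y)$ in $v^\pi(y)-v^\pi(y')$ is thus at least $(1-\gamma)^2$, and

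$$
\Pr\{|v^\pi(y)-v^\pi(y')|\le s\}\le\frac{2s}{(1-\gamma)^2}.
$$

Let $E_\pi$ consist of the predictable states and the states with two distinct $\pi$-successors whose values $v^\pi$ differ by at most $s$. The expectation of $\sum_\pi\mu_\pi(E_\pi)$ is at most

$$
m\left(\frac{\delta}{6m}+\frac{d^2s}{(1-\gamma)^2}\right)=\frac\delta3 .
$$

Fix $\rho$ for which this sum is at most $\delta/3$. Then fix an admissible partition with at most $N$ blocks and width at most $\epsilon$ for this reward.

We next define the pruning. Call a block *flat* if $\rho$ varies by at most $\eta_0$ on it. Keep $(x,a,y)$ precisely when $x$ is not predictable and $B(y)$ is both flat and sure for $(B(x),a)$.

The partition defines a table of size $N$. Its lists are the sure blocks, and each flat block receives an interval containing its rewards. If $x$ reached $k$ states along kept transitions, a tree on $k$ of these states would show that $x$ is predictable. But a predictable state has no kept transitions. Hence the reach is less than $k$.

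Finally, we bound the cost. Put $W(x)=w^\pi(x)+\sum_yw^\pi(y)$, summing over the $\pi$-successors of $x$. Suppose that $x\notin E_\pi$ and $W(x)<\kappa$. By (2), all these successors lie in flat blocks. By Lemma 1, at most one of them lies in a block that is not sure. So $(x,\pi(x))$ is undamaged.

By (3), $\gamma^t\nu P_\pi^tw^\pi\le\min\{\epsilon,\gamma^t\}\le\sqrt{\epsilon\gamma^t}$. Summing over $t$ gives $\int w^\pi d\mu_\pi\le2\sqrt\epsilon$. Inequality (3) also gives

$$
W\le w^\pi+\frac{P_\pi w^\pi}{\theta}\le\frac{2w^\pi}{\gamma\theta}.
$$

Therefore $\mu_\pi\{W\ge\kappa\}\le4\sqrt\epsilon/(\gamma\theta\kappa)\le\delta/3$. The cost is at most $2\delta/3$, which proves (ii). ■

We now let $X$ be a standard Borel space. Under action $a$, the next state is $f_{a,i}(x)$ with probability $q_{a,i}$, $i=1,\dots,d$. The maps, rewards, policies, and partitions are Borel, and partitions are finite. Extrema over blocks are read as infima and suprema.

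**Theorem 2:** Suppose that, after at most one map is discarded for each action, the remaining maps are bijections that generate an amenable group. Then $N(\epsilon)<\infty$ for every $\epsilon>0$, every initial distribution, and every finite set $\Delta$.

*Proof:* Regard each $(x,a,i)$ as a separate transition. The proof of Theorem 1(i) applies to any Borel pruning of finite reach. Indeed, the type of $x$ is determined by the labels of finitely many iterates of $x$ and the coincidences among them, so it is Borel. It suffices to find such a pruning of arbitrarily small cost.

We use the theorem of Ornstein and Weiss [13], in the form given by Connes, Feldman, and Weiss [12]. It concerns a Borel action of a countable amenable group with a quasi-invariant probability measure. On an invariant Borel set of full measure, the orbit relation is then the union of an increasing sequence of Borel equivalence relations $\mathcal E_n$ with finite classes.

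Apply this to a strictly positive mixture of all group translates of $m^{-1}\sum_\pi\mu_\pi$. Given $\delta$, we can choose $n$ and then $k$ such that, outside a Borel set $Z$ with $\max_\pi\mu_\pi(Z)\le\delta$:

- the images of $x$ under all retained maps are $\mathcal E_n$-equivalent to $x$;
- the $\mathcal E_n$-class of $x$ has at most $k$ elements.

Delete all transitions out of $Z$ and all transitions made by discarded maps. This pruning has cost at most $\delta$ and reach at most $k$. ■

Theorem 2 covers every Markov chain driven by two Borel bijections, since one map generates a cyclic group. Three maps can defeat every finite partition. On $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, consider $x_{t+1}=F_ix_t \bmod 1$, where

$$
F_1=\begin{pmatrix}1&0\\2&1\end{pmatrix},\quad
F_2=\begin{pmatrix}5&-8\\2&-3\end{pmatrix},\quad
F_3=\begin{pmatrix}-3&-8\\2&5\end{pmatrix}
$$

are chosen independently at each step with probabilities $1/7$, $2/7$, and $4/7$. Let $\nu$ be Lebesgue measure, which each $F_i$ preserves. Put $\phi(x_1,x_2)=\cos2\pi x_1$ and

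$$
R=\tfrac12+\tfrac14(\phi-\gamma P\phi).
$$

This reward is a trigonometric polynomial with values in $[0,1]$. Its value function is $v=\frac12+\frac{1-\gamma}4\phi$.

**Theorem 3:** For every $\gamma\in(0,1)$ there is $\epsilon_0>0$ such that every finite Borel partition of $\mathbb T^2$ has width at least $\epsilon_0$ for this system.

The proof uses expansion of the action on points and on pairs of points, a familiar device in ergodic theory. Write $|S|$ for Lebesgue measure. A *word* is a product of the matrices $F_i$, without inverses.

**Lemma 3:** There are $\ell\ge1$ and $\beta\in(0,1)$ with the following property. Let $S,S'$ be Borel subsets of $\mathbb T^2$, or of $\mathbb T^2\times\mathbb T^2$ with each matrix acting on both factors. Suppose that $|S'|\le\beta$ and that every point of $S$ is sent into $S'$ by at least $2^\ell$ words of length $\ell$. Then $|S|\le|S'|/2$.

*Proof:* It is classical that $F_1$ and its transpose $G$ freely generate a free group. Since $F_2=GF_1G^{-1}$ and $F_3=G^{-1}F_1G$, the three matrices freely generate a free group $\Gamma$.

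On either space, $\Gamma$ permutes the nonconstant characters. Each stabilizer fixes a nonzero integer vector and is therefore abelian. The representation on mean-zero $L^2$ functions is thus a direct sum of quasi-regular representations with amenable stabilizers. Such a representation is weakly contained in the regular representation [15, Appendices F and G], so its averaging operators have no larger norm.

Haagerup's inequality [14] bounds the norm of convolution by a function $f$ supported on reduced words of length $\ell$ by $(\ell+1)\|f\|_2$. Hence the uniform average over our $3^\ell$ words has norm at most $(\ell+1)3^{-\ell/2}$ on mean-zero functions. It follows that

$$
(2/3)^\ell|S|\le|S||S'|+(\ell+1)3^{-\ell/2}\sqrt{|S||S'|}.
$$

With $\beta=(2/3)^\ell/2$, this gives $|S|\le4(\ell+1)^2(3/4)^\ell|S'|$. Choose $\ell$ large. ■

*Proof of Theorem 3:* Suppose that a sequence of partitions satisfies $\int w\,d\nu\le\omega^2$ with $0<\omega\to0$. All limits below are along this sequence.

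Let $E$ be the set of $x$ such that either

- $w>\omega$ at $x$ or at one of its three images, or
- $|v(F_ix)-v(F_jx)|\le150\omega/\gamma$ for some $i\ne j$.

We have $|\{w>\omega\}|\le\omega$. The functions $v\circ F_i-v\circ F_j$ are nonzero trigonometric polynomials, so their zero sets are null. Hence $|E|\to0$.

We first claim:

$(*)$ *For every block $b$, two of the three maps each send $b\setminus E$ into a single block.*

Fix $x\in b\setminus E$. By Lemma 1 with $\theta=1/7$, whose proof applies unchanged, at least two images $F_ix$ lie in sure blocks. Fix such an $i$ and any $x'\in b\setminus E$. Then $B(F_jx')=B(F_ix)$ for some $j$, and we must show that $j=i$.

Start from $\underline p(\cdot|b)$ and assign the remaining mass to blocks in decreasing order of $\overline v$, up to their upper bounds. The resulting vector maximizes the probability of $\{\overline v>r\}$ for all $r$ simultaneously. The opposite order minimizes all these probabilities. Applying (4) to the two vectors gives

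$$
\omega\ge w(x)\ge\gamma\int_0^1\big|P(\overline v>r\,|\,x)-P(\overline v>r\,|\,x')\big|\,dr .
$$

The subset sums of $1/7,2/7,4/7$ are distinct. The integrand is therefore at least $1/7$ for $r$ strictly between $\overline v(F_ix)$ and $\overline v(F_ix')$, so these two numbers differ by at most $7\omega/\gamma$. Since $\overline v(F_jx')=\overline v(F_ix)$, we obtain

$$
|v(F_jx')-v(F_ix')|\le7\omega/\gamma+2\omega<150\omega/\gamma .
$$

As $x'\notin E$, this forces $j=i$ and proves $(*)$.

Let $E_j$ be the set of points sent into $E$ by some word of length at most $j\ell$, including the empty word. For each fixed $j$, $|E_j|\to0$. Iterating $(*)$ gives:

$(**)$ *For every block $b$, at least $2^\ell$ words of length $\ell$ each send $b\setminus E_{j+1}$ into a set $b'\setminus E_j$, where $b'$ is a single block depending on the word.*

Next we locate the scale of the largest blocks. Choose $t>0$ such that the blocks of measure greater than $t$ have total measure at most $\beta$, while those of measure at least $t$ have total measure at least $\beta$.

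We have $t\to0$. Indeed, once $\omega<\beta$, some block of measure at least $t$ has $w\le\omega$. On that block $v$ varies by at most $\omega$. By the formula for $v$, the measure of such a set tends to zero uniformly.

Let $S_j$ be the union of those sets $b\setminus E_j$ that have measure greater than $t$. Then $|S_0|\le\beta$. Words preserve measure, so $(**)$ and Lemma 3 give $|S_j|\le2^{-j}\beta$. A block of measure greater than $2t$ has at least half of its measure in $E_j$ or in $S_j$. Such blocks therefore have total measure at most $2|E_j|+2^{1-j}$. Since $j$ is arbitrary, this total tends to zero.

Add all blocks of measure greater than $2t$ to $E$, and redefine the sets $E_j$ accordingly. Both $(**)$ and $|E_j|\to0$ remain true. Now consider the sets of pairs

$$
Q_j=\bigcup_b\,(b\setminus E_j)\times(b\setminus E_j).
$$

Eventually $|Q_0|\le2t\le\beta$. Then $(**)$ and Lemma 3 give $|Q_j|\le2^{1-j}t$.

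On the other hand, fix $j$ and consider the blocks of measure at least $t$ that have at most half of their measure in $E_j$. Their total measure is at least $\beta-2|E_j|$, which is eventually at least $\beta/2$. Each such block $b$ contributes at least $t|b|/4$ to $|Q_j|$. Thus $|Q_j|\ge\beta t/8$. Choosing $j$ with $2^{1-j}<\beta/8$ gives a contradiction. ■

## IV. Applications

Theorem 1 reduces questions about aggregation to questions about graphs. We begin with two positive cases.

**Corollary 1:** In each of the following classes of finite models, $N(\epsilon)$ is bounded independently of $|X|$, $\nu$, and the transition probabilities:

(a) Markov chains with at most two successors per state;

(b) MDPs with $X\subset\mathbb Z^q$ in which a transition changes each coordinate by at most one, for fixed $q$, $m$, and $|A|$.

*Proof:* For (a), keep one transition per state, which costs nothing. Let $L=\lceil2/\delta\rceil$. In each cycle longer than $L$, delete the transition of a state of least occupancy. This costs at most $1/L$.

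Every path now ends, or enters a cycle of length at most $L$. Define the depth of a state as the number of steps until this happens. Delete the transitions of all states whose depth lies in a residue class modulo $L$ of least occupancy. This costs at most another $1/L$ and leaves reach at most $2L$.

For (b), cut $\mathbb Z^q$ into cubes of side $L=\lceil2qm/\delta\rceil$ with a uniformly random offset, and delete transitions between cubes. A given state loses a transition with probability at most $2q/L$. Hence some offset has cost at most $\delta$, and the reach is at most $L^q$.

In both cases, Theorem 1(i) applies. ■

Case (b) includes queueing networks with a fixed number of queues, unit jumps, and arbitrary finite buffers. Case (a) extends neither to three successors nor to two policies.

**Corollary 2:** For every $\gamma\in(0,1)$ there are $\epsilon,c>0$ such that, for all large $n$, each of the following classes contains an $n$-state model with uniform $\nu$ and $N(\epsilon)\ge cn/\ln n$:

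(a) Markov chains with three equally likely successors per state;

(b) two-action MDPs with two equally likely successors per action, where $\Delta$ consists of the two constant policies.

*Proof:* Independently give each state a uniformly random ordered list of four distinct successors, and let $\alpha=10^{-4}$. The probability that some set of $s\le\alpha n$ states spans at least $3s/2$ edges is at most

$$
\sum_{1\le s\le\alpha n}\binom ns2^{4s}(s/n)^{3s/2}\le\sum_{s\ge1}(16e\sqrt\alpha)^s<1 .
$$

Fix a graph with no such set. For (a), use the first three successors. For (b), assign two successors to each action. In both models, a state with no damaged pair keeps at least two edges.

Let $\delta=(1-\gamma)\alpha/16$. Since $\mu_\pi\ge(1-\gamma)\nu$, a pruning of cost at most $\delta$ damages pairs at no more than $\alpha n/8$ states. Suppose that its reach is at most $\alpha n/2$. A suitable union of reachable sets is then closed under kept transitions and has size $s\in[\alpha n/2,\alpha n]$. It spans at least $2(s-\alpha n/8)\ge3s/2$ edges, a contradiction.

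Thus $k(\delta)>\alpha n/2$. Theorem 1(ii), together with $N(\epsilon)\le n$, gives the result. ■

In Corollary 2(b), each policy alone has an accurate aggregation of bounded size, by Corollary 1(a). The obstruction arises from requiring one model for both, as multi-policy improvement does.

When a common partition of width $\epsilon$ exists, it gives a guarantee for the method of [1]. Let $\pi'$ be a block policy that is greedy, in the pessimistic aggregated model, with respect to $\max_{\pi\in\Delta}\underline v^\pi$. The proof of [1, Theorem 2] shows that $\underline v^{\pi'}\ge\max_{\pi\in\Delta}\underline v^\pi$. Since $v^{\pi'}\ge\underline v^{\pi'}$,

$$
\int\Big(\max_{\pi\in\Delta}v^\pi-v^{\pi'}\Big)^+d\nu\le m\epsilon .
$$

Finally, consider the linear system $x_{t+1}=Fx_t+Gu_t+\xi_t$ on $\mathbb R^q$. Assume that $F$ is invertible, that the input takes finitely many values, and that the noise is i.i.d. with finite support. All transition maps belong to the group $\{x\mapsto F^jx+z\}$, which is solvable and hence amenable. By Theorem 2, any finite set of Borel policies admits finite aggregations of arbitrarily small width. Theorem 3 shows that randomly switched linear dynamics on the torus need not have this property. That negative result also holds for any abstraction whose intervals contain the exact ones of Section II.

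## V. Concluding Remarks

The lower bounds are caused by the use of intervals. Suppose that a block instead retains the actual reward and transition row of each of its members, as in game-based abstraction [9]. For a Markov chain, grouping states by value to precision $\eta$ then gives one-sided error $e\le\eta+\gamma e$. Hence $O(1/((1-\gamma)\epsilon))$ blocks always suffice for that richer model.

Our results have three limitations. First, Theorem 1 quantifies over all rewards, and a particular reward may admit a small partition even when $k(\delta)$ is large. Second, the upper bounds establish existence only, since the partitions use the value functions. Third, the two bounds of Theorem 1 are exponentially far apart in general, and we have not optimized the constants. A characterization without a lower bound on the nonzero transition probabilities remains open.
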